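# Compound vectors of subordinators in tandem and a determinantal Pollaczek–Khinchine formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jumps of a compound vector of subordinators share a random size and differ through random scores. We show that, when the scores are exponential, such a vector makes a tandem of first-in-first-out queues exactly solvable, for any number of stations and any directing Lévy measure. The stationary joint distribution function of the clearing times is $\det[W^{(j-i)}(x_j)]$, where $W$ is the Pollaczek–Khinchine distribution of one station. The service times may have any completely monotone tail, Pareto tails included, and Jackson's tandem is the case of a one-point directing measure. The result extends to Archimedean tail integrals and to unequal stations, and we also find the law at every finite time. Applications are given to heavy traffic with infinite variance, to long lines and to ruin problems.

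## 1 Introduction

Vectors of subordinators model nonnegative quantities that accumulate by simultaneous jumps. Esmaeili and Klüppelberg (2010) use them for claims that hit two lines of insurance, and Leisen et al. (2013) for dependent priors. Their dependence is usually specified by a Lévy copula, see Kallsen and Tankov (2006). Griffin and Leisen (2017) proposed instead to multiply the jumps of one directing subordinator by random scores. Riva Palacio and Leisen (2021) call the result a *compound vector of subordinators* and compute its moments and its Lévy copula. Exponential scores with a stable directing measure give the Clayton Lévy copula.

In queueing and insurance one needs the law of suprema of the paths. The Pollaczek–Khinchine formula provides it in one dimension. In higher dimension the basic test case is a tandem of $d$ single-server queues with Poisson arrivals, and few cases have been solved. Jackson (1957) and Reich (1957) treat independent exponential service times, Friedman (1965) constant ones, and Boxma (1979) and Calo (1981) service times that are repeated at every station. For two stations, one general and one exponential, Blanc et al. (1988) already need a boundary value problem. The explicit results in arbitrary dimension for related Lévy-driven networks rely on an ordering of the coordinates, see Dębicki et al. (2007), Badila et al. (2014) and Kella and Boxma (2020).

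In this work we solve the tandem whose service times are the jumps of a compound vector with exponential scores. Each customer has a size with an arbitrary distribution. Given the size, the service times are independent exponentials with that mean. Let $D_j$ be the stationary time needed for the customers present to clear station $j$, and let $W$ be the distribution function of $D_1$. We prove that

$$
\mathbb P[D_1\le x_1,\dots ,D_d\le x_d]=\det\big[W^{(j-i)}(x_j)\big]_{i,j=1}^d,\qquad 0<x_1\le\dots\le x_d, \tag{1}
$$

where a derivative of negative order is an iterated integral from $0$. In particular, a network with load $m$ is empty with probability $(1-m)^d$, whatever the size distribution. We also cover unequal stations, a larger Archimedean class of vectors, and finite time. To our knowledge this is the first explicit solution of a first-in-first-out tandem of arbitrary length whose service times are neither exponential nor constant nor ordered.

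The closest earlier work concerns exponential last passage percolation. Its determinantal transition kernels are given by Johansson (2010) and Dieker and Warren (2008), following Schütz (1997) and Warren (2007). Borodin and Péché (2008), Dieker and Warren (2009, 2010) and Baik and Nadakuditi (2014) connect it with random matrices and queues. FitzGerald and Warren (2020) obtain a determinantal stationary law in a Brownian setting, and Seppäläinen and Krug (1999) study the hydrodynamics of randomly chosen rates. The exact formulas for percolation require each rate to be the sum of a customer parameter and a station parameter. Poisson arrivals violate this condition as soon as two customers differ in size, so (1) does not follow by conditioning on the sizes.

Our Theorem 1 adapts the intertwining behind those kernels. The new step is Theorem 2: after averaging over the sizes, the Laplace exponent is a divided difference, and this separates the variables in the presence of the boundary. The argument is in the spirit of Sklyanin (1995). A kernel of divided difference type appears for planar lattice walks in Bousquet-Mélou et al. (2020).

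Section 2 defines the model. Section 3 reduces it to a ruin problem and finds the eigenfunctions. Section 4 states the main results, Section 5 gives applications and Section 6 is a discussion. Proofs are collected in the Appendix.

## 2 Preliminaries

We write $|\boldsymbol s|$ for the sum of the entries of a vector, $\boldsymbol 1=(1,\dots,1)$, and $\hat f$ for the Laplace transform of $f$. Inequalities between vectors are entrywise.

**Definition 1.** A vector of subordinators with Lévy measure $\rho$ is a Lévy process $\boldsymbol Y$ in $\mathbb R_+^d$ such that
$$
\mathbb E\big[e^{-\langle\boldsymbol\lambda,\boldsymbol Y(t)\rangle}\big]=\exp\Big\{-t\int(1-e^{-\langle\boldsymbol\lambda,\boldsymbol s\rangle})\rho(\mathrm d\boldsymbol s)\Big\},
$$
where $\int\min\{1,|\boldsymbol s|\}\rho(\mathrm d\boldsymbol s)<\infty$. Its marginal tail integrals are $U_j(y)=\rho(s_j>y)$ and its loads are $m_j=\int_0^\infty U_j(y)\,\mathrm dy$. We denote the total mass of $\rho$ by $a\le\infty$.

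The vector is *compound* if its jumps are $Z_k\boldsymbol M_k$, where the $Z_k$ are the jumps of a subordinator with directing Lévy measure $\rho^\star$ and the scores $\boldsymbol M_k$ are i.i.d. We work with the following class.

**Definition 2.** We call $\boldsymbol Y$ *Archimedean with tilt* $\boldsymbol\theta\in\mathbb R_+^d$ if, for some Borel function $g\ge0$,
$$
\rho(\mathrm d\boldsymbol s)=e^{-\langle\boldsymbol\theta,\boldsymbol s\rangle}g(|\boldsymbol s|)\,\mathrm d\boldsymbol s .
$$
In this case we set
$$
U^{\boldsymbol\xi}(y)=\int_{\mathbb R_+^d}e^{-\langle\boldsymbol\xi,\boldsymbol s\rangle}g(y+|\boldsymbol s|)\,\mathrm d\boldsymbol s,\qquad U=U^{\boldsymbol\theta}.
$$

The joint tail integral is then $e^{-\langle\boldsymbol\theta,\boldsymbol y\rangle}U(|\boldsymbol y|)$, and $U_j(y)=e^{-\theta_jy}U(y)$. For $\boldsymbol\theta=\boldsymbol 0$ the Lévy copula is the Archimedean one, $U(U^{-1}(s_1)+\dots+U^{-1}(s_d))$.

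**Example 1. Exponential scores.** A compound vector with independent standard exponential scores has $\boldsymbol\theta=\boldsymbol 0$ and
$$
g(y)=\int z^{-d}e^{-y/z}\rho^\star(\mathrm dz),\qquad U(y)=\int e^{-y/z}\rho^\star(\mathrm dz).
$$
By Bernstein's theorem every completely monotone tail integral arises in this way. A $\sigma$-stable $\rho^\star$ gives the Clayton Lévy copula with parameter $1/\sigma$. The density $z^{-1}$ on $(0,1)$ gives the Gamma vector of Leisen et al. (2013). An inverse Gamma density gives Pareto jumps with a Clayton survival copula.

**Example 2. Unequal rates.** Given $Z=z$, let the entries of a jump be independent exponentials with rates $1/z+\theta_j$. Then $\boldsymbol Y$ is Archimedean with tilt $\boldsymbol\theta$. A one-point $\rho^\star$ gives independent exponentials with arbitrary rates.

**Example 3. Uniform splitting.** Draw a total amount from any density and cut it at $d-1$ independent uniform points. The pieces are the jumps of an Archimedean vector with $\boldsymbol\theta=\boldsymbol 0$, compare McNeil and Nešlehová (2009). Such jumps may be bounded.

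**Definition 3.** The clearing times of the tandem driven by $\boldsymbol Y$ are
$$
D_j(t)=\sup_{0\le t_0\le\dots\le t_j=t}\Big\{\sum_{l=1}^j\big(Y_l(t_l)-Y_l(t_{l-1}-)\big)-(t-t_0)\Big\},\qquad 1\le j\le d. \tag{2}
$$
We set $F_t(\boldsymbol x)=\mathbb P[\boldsymbol D(t)\le\boldsymbol x]$.

If $a<\infty$, this is the usual first-in-first-out tandem, started empty. Customers arrive at rate $a$, their service vectors have law $\rho/a$, and $D_j(t)$ is the remaining time until all customers who arrived by time $t$ have left station $j$. Between arrivals each $D_j$ decreases at unit speed until it reaches $0$. An arrival with service vector $\boldsymbol s$ replaces $\boldsymbol D$ by $\boldsymbol D'$, where
$$
D_1'=D_1+s_1,\qquad D_j'=\max\{D_{j-1}',D_j\}+s_j. \tag{3}
$$

Extend the jumps to negative times. Then $\boldsymbol D(t)$ has the law of the corresponding suprema over $[-t,0]$. These increase with $t$ to a vector $\boldsymbol D$, which is finite if all $m_j<1$, by the strong law of large numbers. Hence $F_t$ decreases to the stationary distribution function $F(\boldsymbol x)=\mathbb P[\boldsymbol D\le\boldsymbol x]$. For station $j$ in isolation the stationary law is the Pollaczek–Khinchine distribution
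$$
W_j(y)=(1-m_j)\sum_{n\ge0}U_j^{*n}([0,y]).
$$
Here and below we identify a density with its measure, and a zeroth convolution power is $\delta_0$.

## 3 Results for Archimedean vectors of subordinators

This section relates the tandem to $d$ insurance lines with claims $\boldsymbol Y$ and unit premium rates. Put $\boldsymbol X(t)=\boldsymbol Y(t)-t\boldsymbol 1$. For a locally bounded Borel function $\phi$ that vanishes outside $\mathbb R_+^d$, define
$$
\mathcal T_t\phi(\boldsymbol u)=\mathbb E\big[e^{\langle\boldsymbol\theta,\boldsymbol X(t)\rangle}\phi(\boldsymbol u-\boldsymbol X(t));\ \boldsymbol X(r)\le\boldsymbol u\text{ for all }r\le t\big].
$$

Let $\mathbb W=\{\boldsymbol x\in\mathbb R^d:x_1<\dots<x_d\}$. Functions on $\mathbb W$ are assumed to be Borel and bounded on bounded sets. Set $\Lambda_{\boldsymbol\theta}G=G$ if $d=1$. For $d\ge2$ and $\boldsymbol u\in\mathbb W$ set, with $\boldsymbol\theta'=(\theta_2,\dots,\theta_d)$,
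$$
\Lambda_{\boldsymbol\theta}G(\boldsymbol u)=\int_{(u_1,u_2)\times\dots\times(u_{d-1},u_d)}e^{\theta_1(u_2+\dots+u_d-|\boldsymbol v|)}\,\Lambda_{\boldsymbol\theta'}[G(u_1,\cdot)](\boldsymbol v)\,\mathrm d\boldsymbol v. \tag{4}
$$
We denote by $\mathcal JG$ the antisymmetric extension to $\mathbb R^d$ of $\Lambda_{\boldsymbol\theta}[e^{\langle\boldsymbol\theta,\cdot\rangle}G]$. Finally, let
$$
\mathcal D=\prod_{1\le l<j\le d}(\partial_j-\theta_l),\qquad e_\xi(y)=e^{\xi y}1_{\{y\ge0\}},\qquad E_i=e_{\theta_1}*\dots*e_{\theta_i}.
$$

**Theorem 1.**

a) Every function $G$ on $\mathbb W$ satisfies $G=e^{-\langle\boldsymbol\theta,\cdot\rangle}\mathcal D\mathcal JG$ on $\mathbb W$, in the sense of distributions.

b) If $g$ is bounded with bounded support, then $\mathcal JF_t=\mathcal T_t\phi_0$, where $\phi_0(\boldsymbol u)=\det[E_i(u_j)]$.

Thus only the action of $\mathcal T_t$ on antisymmetric functions is needed. To describe it, set
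$$
N(\boldsymbol\xi)=|\boldsymbol\xi|-|\boldsymbol\theta|-\int_{\mathbb R_+^d}\big(e^{-\langle\boldsymbol\theta,\boldsymbol s\rangle}-e^{-\langle\boldsymbol\xi,\boldsymbol s\rangle}\big)g(|\boldsymbol s|)\,\mathrm d\boldsymbol s,\qquad
\kappa(\boldsymbol\xi;\lambda)=1-\int_0^\infty e^{-\lambda y}U^{\boldsymbol\xi}(y)\,\mathrm dy.
$$
Both are symmetric in $\boldsymbol\xi$, and $e^{tN(\boldsymbol\xi)}=\mathbb E[e^{-\langle\boldsymbol\xi-\boldsymbol\theta,\boldsymbol X(t)\rangle}]$. The next result builds eigenfunctions in $d$ variables from a renewal measure in one variable.

**Theorem 2.** Let $g$ be bounded with bounded support. For $\boldsymbol\xi\in\mathbb C^d$ put
$$
V^{\boldsymbol\xi}=\sum_{n\ge0}(U^{\boldsymbol\xi})^{*n},\qquad\Psi_{\boldsymbol\xi}(\boldsymbol u)=\det\big[(e_{\xi_i}*V^{\boldsymbol\xi})(u_j)\big]_{i,j=1}^d.
$$
Then $\mathcal T_t\Psi_{\boldsymbol\xi}=e^{tN(\boldsymbol\xi)}\Psi_{\boldsymbol\xi}$ for all $t\ge0$.

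## 4 The law of the tandem

We now state the main results. They hold without the restriction on $g$, and infinitely many jumps per unit of time are allowed.

### 4.1 The stationary law

**Theorem 3.** Let $\boldsymbol Y$ be Archimedean with tilt $\boldsymbol\theta$ and with $m_j<1$ for all $j$. Let $0<x_1\le\dots\le x_d$.

a) If $\boldsymbol\theta=\boldsymbol 0$, then $W=W_1$ belongs to $C^{d-1}(0,\infty)$ and $F(\boldsymbol x)=\det[W^{(j-i)}(x_j)]_{i,j=1}^d$.

b) In general, the functions $f_i=E_i*\sum_{n\ge0}U^{*n}$ belong to $C^{d-1}(0,\infty)$ and
$$
F(\boldsymbol x)=e^{-\langle\boldsymbol\theta,\boldsymbol x\rangle}\prod_{j=1}^d(1-m_j)\ \det\Big[\Big(\prod_{l<j}(\partial-\theta_l)f_i\Big)(x_j)\Big]_{i,j=1}^d.
$$

c) We have $\mathbb P[\boldsymbol D=\boldsymbol 0]=\prod_j(1-m_j)$. The function $H(y)=\mathbb P[D_d\le y]=F(y\boldsymbol 1)$ does not change when the stations are reordered.

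d) If $a<\infty$, the stationary sojourn time of a customer in the whole network has distribution function $H-H'/a$, where $H'$ is the right derivative.

For two equal stations the formula reads
$$
F(x_1,x_2)=W(x_1)W(x_2)-W'(x_2)\int_0^{x_1}W(y)\,\mathrm dy.
$$
Integrating gives $\mathbb E[D_2]=\mathbb E[D_1]+\mathbb E|D_1-\tilde D_1|$, where $\tilde D_1$ is an independent copy of $D_1$. For independent exponential service times, part c) follows from Jackson (1957) and Weber (1979). It persists here although the first station is an M/G/1 queue and the service times are dependent.

### 4.2 The law at a finite time

The next theorem makes no assumption on the loads. Together with Theorem 1 a), it determines $F_t$.

**Theorem 4.** Let $\boldsymbol Y$ be Archimedean with tilt $\boldsymbol\theta$, and choose $c>\max_j\theta_j$ such that $\hat U(c)<1$. If $\operatorname{Re}\lambda_j>c$ for all $j$, then
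$$
\int_{\mathbb R_+^d}e^{-\langle\boldsymbol\lambda,\boldsymbol u\rangle}\mathcal JF_t(\boldsymbol u)\,\mathrm d\boldsymbol u
=\frac1{(2\pi\mathrm i)^d}\int_{(c+\mathrm i\mathbb R)^d}e^{tN(\boldsymbol\xi)}\,\frac{\prod_{i<j}(\xi_i-\xi_j)}{\prod_{i,j}(\xi_j-\theta_i)}\prod_{j=1}^d\frac{\kappa(\boldsymbol\xi;\xi_j)}{\kappa(\boldsymbol\xi;\lambda_j)}\,\frac{\mathrm d\xi_j}{\lambda_j-\xi_j},
$$
and the integral converges absolutely.

For $\boldsymbol\theta=\boldsymbol 0$, let $\psi$ be the marginal Laplace exponent. Then $N(\boldsymbol\xi)$ and $\kappa(\boldsymbol\xi;\lambda)$ are the divided differences of $z^d-z^{d-1}\psi(z)$ at $\xi_1,\dots,\xi_d$ and at $\xi_1,\dots,\xi_d,\lambda$, respectively. For the Clayton vector with stable margins $\psi(z)$ is a multiple of $z^\sigma$, so the integrand is elementary.

## 5 Applications

### 5.1 Heavy traffic with infinite variance

For one station with infinite variance the heavy traffic limit is a Mittag-Leffler law, see Boxma and Cohen (1999). Theorem 3 gives the joint limit for any number of stations. This covers the Pareto service times with Clayton copula of Example 1.

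**Theorem 5.** Let $\rho$ be Archimedean with $\boldsymbol\theta=\boldsymbol 0$ and load $1$, and let $U$ be regularly varying at infinity with index $-\sigma$, where $1<\sigma<2$. Let $\boldsymbol D^\varepsilon$ be the stationary vector for the Lévy measure $(1-\varepsilon)\rho$, and define $b_\varepsilon$ by $1-\hat U(1/b_\varepsilon)=\varepsilon$. As $\varepsilon\downarrow0$, the vector $\boldsymbol D^\varepsilon/b_\varepsilon$ converges in law. The limit is given by (1) with $W$ replaced by
$$
W_*(x)=\sum_{n\ge1}\frac{(-1)^{n-1}x^{n(\sigma-1)}}{\Gamma(1+n(\sigma-1))}.
$$

### 5.2 Long lines

With $n$ possible customer sizes, the determinant of order $d$ reduces to one of order $n$.

**Theorem 6.** In Example 1 let $\rho^\star=\sum_{k=1}^na_k\delta_{1/r_k}$, where $a_k>0$, $0<r_1<\dots<r_n$ and $m=\sum_ka_k/r_k<1$. For $x>0$ put
$$
R=\operatorname{diag}(r_k),\qquad\boldsymbol b=(\sqrt{a_k})_k,\qquad B=R-\boldsymbol b\boldsymbol b^\top,\qquad q(v)=\sum_{k=0}^{d-1}\frac{x^kv^{k-d}}{k!}.
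$$
Then
$$
\mathbb P[D_d\le x]=\det\big(I-B^de^{-xB}(q(B)-q(R))\big).
$$
Let $\gamma\in(0,r_1)$ solve $\sum_ka_k/(r_k-\gamma)=1$. Then $(\gamma D_d-d)/\sqrt d$ converges to a standard normal law as $d\to\infty$.

For $n=1$, this formula and Theorem 3 d) give the classical Gamma$(d,r_1-a_1)$ sojourn time.

### 5.3 Ruin problems

The first part of the next result says that an alternating sum of survival probabilities is the same as for independent lines. The second solves a ruin problem for a matrix-valued process.

**Theorem 7.** Suppose that all loads are smaller than $1$.

a) Let $\boldsymbol Y$ be Archimedean with distinct $\theta_1,\dots,\theta_d$. For $\boldsymbol u\in\mathbb R_+^d$ and a permutation $\pi$, write $\boldsymbol u_\pi=(u_{\pi(1)},\dots,u_{\pi(d)})$. Then
$$
\sum_\pi\operatorname{sgn}(\pi)\,e^{\langle\boldsymbol\theta,\boldsymbol u_\pi\rangle}\,\mathbb P[\boldsymbol X(t)\le\boldsymbol u_\pi\text{ for all }t]=\det\big[e^{\theta_iu_j}W_i(u_j)\big].
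$$

b) In Example 1 let $T_k$ be the jump times, and let $\boldsymbol\zeta_k$ be independent standard complex Gaussian vectors in $\mathbb C^d$. Put $\mathbf A(t)=\sum_{T_k\le t}Z_k\boldsymbol\zeta_k\boldsymbol\zeta_k^*$, a process whose diagonal has the law of $\boldsymbol Y$. For $x>0$,
$$
\mathbb P[\lambda_{\max}(\mathbf A(t))\le x+t\text{ for all }t]=\det\big[W^{(j-i)}(x)\big]_{i,j=1}^d.
$$

## 6 Discussion

The solvability of the exponential tandem survives an arbitrary random size per customer, with a determinant in place of the product form. The proof uses two features of the model. The generator of the copula is the marginal tail integral, so the margins and the dependence cannot be chosen separately. The arrivals are Poisson, so the drift also contributes a divided difference.

We do not treat renewal arrivals, nor the Gamma scores behind the $\boldsymbol\alpha$-Clayton Lévy copulas of Riva Palacio and Leisen (2021). Theorem 7 a) determines only an antisymmetric part of the survival probability of $d$ lines, and our method gives no information on the rest.

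## A Proofs

### Proof of Theorem 1

*Step 1: the operators $\mathcal D$ and $\mathcal J$.* Write $\mathcal D=\mathcal D'\prod_{j\ge2}(\partial_j-\theta_1)$, where $\mathcal D'$ is the operator for the last $d-1$ variables and the tilt $\boldsymbol\theta'$. For smooth $G$, apply $\partial_j-\theta_1$ to (4) in the order $j=d,\dots,2$. Each factor sets $v_{j-1}=u_j$, and the result is $\Lambda_{\boldsymbol\theta'}[G(u_1,\cdot)](u_2,\dots,u_d)$. By induction $\mathcal D\Lambda_{\boldsymbol\theta}G=G$. As an identity between distributions this is preserved by bounded pointwise limits, so a) follows from the monotone class theorem.

Conversely, every smooth antisymmetric $\phi$ satisfies
$$
\mathcal J\big[e^{-\langle\boldsymbol\theta,\cdot\rangle}\mathcal D\phi\big]=\phi. \tag{5}
$$
Indeed, take $G=\mathcal D\phi$ in (4). By induction the integrand is $e^{\theta_1(u_2+\dots+u_d)}$ times
$$
\partial_{v_1}\cdots\partial_{v_{d-1}}\big(e^{-\theta_1|\boldsymbol v|}\phi(u_1,\boldsymbol v)\big).
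$$
The integral is an alternating sum over the corners of the box. At every corner except $\boldsymbol v=(u_2,\dots,u_d)$, two arguments of $\phi$ coincide. This proves (5).

Let $\tilde E_i$ be the analytic extension of $E_i$ from $\mathbb R_+$ to $\mathbb R$. The function $\prod_{l<j}(\partial-\theta_l)\tilde E_i$ vanishes for $i<j$ and equals $e^{\theta_jy}$ for $i=j$. Hence $\mathcal D\det[\tilde E_i(u_j)]=e^{\langle\boldsymbol\theta,\boldsymbol u\rangle}$, and (5) gives $\mathcal J1=\det[\tilde E_i(u_j)]$.

By (4), for $\boldsymbol u\in\mathbb W$ the value $\mathcal JG(\boldsymbol u)$ is the integral of $G$ against a finite positive measure on $\{\boldsymbol x\in\mathbb W:x_1=u_1,\ x_d\le u_d\}$. Moreover
$$
\mathcal J[1_{\{x_1\ge0\}}G]=1_{\mathbb R_+^d}\,\mathcal JG,\qquad\mathcal J[G(\cdot+r\boldsymbol 1)]=e^{-|\boldsymbol\theta|r}(\mathcal JG)(\cdot+r\boldsymbol 1). \tag{6}
$$
Since $F_0=1_{\{x_1\ge0\}}$ on $\mathbb W$, we obtain $\mathcal JF_0=\phi_0$.

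*Step 2: one arrival.* From now on $g$ is bounded with bounded support. For $x_1\le\dots\le x_d$ define $\boldsymbol x\ominus\boldsymbol s=\boldsymbol x'$ by
$$
x'_d=x_d-s_d,\qquad x'_j=\min\{x_j,x'_{j+1}\}-s_j.
$$
By (3), $\boldsymbol D'\le\boldsymbol x$ if and only if $\boldsymbol D\le\boldsymbol x\ominus\boldsymbol s$. Put
$$
\mathcal QG(\boldsymbol x)=\int G(\boldsymbol x\ominus\boldsymbol s)\rho(\mathrm d\boldsymbol s),\qquad\mathcal P\phi(\boldsymbol u)=\int_{\mathbb R_+^d}\phi(\boldsymbol u-\boldsymbol s)g(|\boldsymbol s|)\,\mathrm d\boldsymbol s.
$$
Let $\phi$ be smooth and antisymmetric, with support bounded below in each coordinate, and let $G=e^{-\langle\boldsymbol\theta,\cdot\rangle}\mathcal D\phi$ on $\mathbb R^d$. We claim that
$$
\mathcal QG(\boldsymbol x)=\int G(\boldsymbol x-\boldsymbol s)\rho(\mathrm d\boldsymbol s),\qquad\boldsymbol x\in\mathbb W. \tag{7}
$$

First let the $s_j$ be independent exponentials with rates $r+\theta_j$, where $r>0$. Set $G_0=G$ and
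$$
G_k(\boldsymbol x)=\mathbb E[G(x_1-s_1,\dots,x_k-s_k,x_{k+1},\dots,x_d)].
$$
Then $G_{k-1}=G_k+\partial_kG_k/(r+\theta_k)$. Up to a constant, $e^{\langle\boldsymbol\theta,\boldsymbol x\rangle}\partial_jG_k$ is the convolution of $(\partial_j-\theta_j)\mathcal D\phi$ with $e_{-r}$ in each of the first $k$ variables. The operator $(\partial_j-\theta_j)\mathcal D$ is symmetric in the variables $j$ and $j+1$. For $j<k$ the convolution is therefore antisymmetric in these two variables, and
$$
\partial_jG_k=0\quad\text{on }\{x_j=x_{j+1}\},\qquad j<k. \tag{8}
$$

We show by induction that, for $x_1\le\dots\le x_k$ and any $\boldsymbol y\in\mathbb R^{d-k}$,
$$
\mathbb E\big[G\big((x_1,\dots,x_k)\ominus(s_1,\dots,s_k),\boldsymbol y\big)\big]=G_k(x_1,\dots,x_k,\boldsymbol y).
$$
The case $k=1$ is the definition of $G_1$. For $k>1$ condition on $z=x_k-s_k$. The first $k-1$ entries are then $(x_1\wedge z,\dots,x_{k-1}\wedge z)\ominus(s_1,\dots,s_{k-1})$, so the left side equals
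$$
\mathbb E[G_{k-1}(x_1\wedge z,\dots,x_{k-1}\wedge z,z,\boldsymbol y)].
$$
Let $h(z)=G_k(x_1\wedge z,\dots,x_{k-1}\wedge z,z,\boldsymbol y)$. If $j<k$ and $x_j>z$, the arguments $j$ and $j+1$ both equal $z$. By (8), only $\partial_kG_k$ contributes to $h'$. The expectation is thus $\mathbb E[h(z)+h'(z)/(r+\theta_k)]$, which equals $h(x_k)$ after integration by parts. This completes the induction.

The case $k=d$ shows that the function
$$
y\mapsto\int_{|\boldsymbol s|=y}e^{-\langle\boldsymbol\theta,\boldsymbol s\rangle}\big(G(\boldsymbol x\ominus\boldsymbol s)-G(\boldsymbol x-\boldsymbol s)\big)\,\mathrm ds_1\cdots\mathrm ds_{d-1}
$$
has zero Laplace transform. It is bounded with bounded support, so it vanishes almost everywhere. Integrating against $g$ gives (7).

*Step 3: intertwining.* The right side of (7) is $e^{-\langle\boldsymbol\theta,\boldsymbol x\rangle}\mathcal D\mathcal P\phi(\boldsymbol x)$, and $\mathcal P\phi$ is smooth and antisymmetric. By (5), the functions $G$ of Step 2 satisfy
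$$
\mathcal J\mathcal QG=\mathcal P\mathcal JG. \tag{9}
$$
At a fixed $\boldsymbol u$, each side integrates $G$ against a finite signed measure on $\mathbb W$ with bounded support. To extend (9) to all $G$, it suffices to show that the functions of Step 2 determine such measures.

Let $\chi_1,\dots,\chi_d$ be test functions supported in disjoint intervals $I_1<\dots<I_d$, and take $\phi=\det[(E_{i-1}*\chi_i)(u_j)]$ with $E_0=\delta_0$. Then $\mathcal D\phi$ is a determinant. Its entry $(i,j)$ vanishes if $x_j$ lies to the left of $I_i$, vanishes outside $I_i$ if $j\ge i$, and equals $\chi_i(x_i)$ if $j=i$.

Consider the product of the entries $(\pi(j),j)$ for a permutation $\pi\ne\mathrm{id}$. Let $k$ be the largest index moved by $\pi$, so that $\pi(k)<k$ and $j=\pi^{-1}(k)<k$. A nonzero product requires $x_k\in I_{\pi(k)}$ and $x_j\ge\inf I_k>x_k$, which is impossible in $\mathbb W$. Hence $\mathcal D\phi=\prod_j\chi_j(x_j)$ on $\mathbb W$. The open boxes $I_1\times\dots\times I_d$ cover $\mathbb W$, so (9) holds for all $G$.

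*Step 4: evolution in time.* Conditioning on the last arrival before $t$ gives
$$
F_t(\boldsymbol x)=1_{\{x_1\ge0\}}\Big(e^{-at}F_0(\boldsymbol x+t\boldsymbol 1)+\int_0^te^{-ar}(\mathcal QF_{t-r})(\boldsymbol x+r\boldsymbol 1)\,\mathrm dr\Big). \tag{10}
$$
Put $a'=a+|\boldsymbol\theta|$. By (6) and (9), the function $\phi_t=\mathcal JF_t$ solves
$$
\phi_t(\boldsymbol u)=1_{\mathbb R_+^d}(\boldsymbol u)\Big(e^{-a't}\phi_0(\boldsymbol u+t\boldsymbol 1)+\int_0^te^{-a'r}(\mathcal P\phi_{t-r})(\boldsymbol u+r\boldsymbol 1)\,\mathrm dr\Big). \tag{11}
$$
For any locally bounded initial function, iteration shows that (11) has at most one locally bounded solution. Conditioning on the first jump of $\boldsymbol Y$ shows that this solution is given by $\mathcal T_t$. This proves b). It also shows that $\mathcal T_t$ commutes with permutations of the coordinates. ∎

### Proof of Theorem 2

Square brackets denote divided differences. The Hermite–Genocchi formula gives
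$$
\int_{\mathbb R_+^k}e^{-\langle\boldsymbol\lambda,\boldsymbol s\rangle}g(|\boldsymbol s|)\,\mathrm d\boldsymbol s=(-1)^{k-1}\hat g[\lambda_1,\dots,\lambda_k].
$$
Consider the entire function $w(z)=z^d-a'z^{d-1}+(-1)^{d-1}\hat g(z)$. Taking $k=d$ and $k=d+1$ yields
$$
N(\boldsymbol\lambda)=w[\lambda_1,\dots,\lambda_d],\qquad\kappa(\boldsymbol\xi;z)=w[\xi_1,\dots,\xi_d,z].
$$
Let $p(z)=\kappa(\boldsymbol\xi;z)\prod_i(z-\xi_i)$. By Newton's interpolation formula, $w-p$ is a polynomial of degree at most $d-1$, and its coefficient of $z^{d-1}$ is $N(\boldsymbol\xi)$. Therefore
$$
N(\boldsymbol\lambda)-N(\boldsymbol\xi)=p[\lambda_1,\dots,\lambda_d]=\sum_{j=1}^d\frac{p(\lambda_j)}{\prod_{l\ne j}(\lambda_j-\lambda_l)}. \tag{12}
$$

Put $\Delta(\boldsymbol\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$. When all $\operatorname{Re}\lambda_j$ are large, Cauchy's determinant gives
$$
\hat\Psi_{\boldsymbol\xi}(\boldsymbol\lambda)=\frac{\det[(\lambda_j-\xi_i)^{-1}]}{\prod_j\kappa(\boldsymbol\xi;\lambda_j)}=(-1)^{d(d-1)/2}\,\frac{\Delta(\boldsymbol\xi)\Delta(\boldsymbol\lambda)}{\prod_jp(\lambda_j)}. \tag{13}
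$$
Multiply (12) and (13). The $j$th term of the product is a constant multiple of
$$
\frac{\Delta((\lambda_l)_{l\ne j})}{\prod_{l\ne j}p(\lambda_l)},
$$
which does not depend on $\lambda_j$. Each $z^k/p(z)$ with $k\le d-2$ is the Laplace transform of a function on $\mathbb R_+$. So the $j$th term is the Laplace transform of a measure on the face $\{u_j=0\}$.

The operator $\mathcal L=\sum_j\partial_j-a'+\mathcal P$, acting on distributions, multiplies Laplace transforms by $N(\boldsymbol\lambda)$. It follows that
$$
\mathcal L\Psi_{\boldsymbol\xi}=N(\boldsymbol\xi)\Psi_{\boldsymbol\xi}\quad\text{on }(0,\infty)^d.
$$
Since $U^{\boldsymbol\xi}$ is continuous on $\mathbb R_+$, the function $\Psi_{\boldsymbol\xi}$ is $C^1$ on the closed orthant. Also $\mathcal P\Psi_{\boldsymbol\xi}$ is continuous. The equation therefore holds pointwise on $\mathbb R_+^d$.

Now integrate the derivative of $r\mapsto e^{-a'r+(t-r)N(\boldsymbol\xi)}\Psi_{\boldsymbol\xi}(\boldsymbol u+r\boldsymbol 1)$ over $[0,t]$. This shows that $e^{tN(\boldsymbol\xi)}\Psi_{\boldsymbol\xi}$ solves (11) with initial function $\Psi_{\boldsymbol\xi}$. Uniqueness concludes the proof. ∎

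### Proof of Theorem 3

We first prove that
$$
\mathcal JF(\boldsymbol u)=\prod_j(1-m_j)\,\det[f_i(u_j)]. \tag{14}
$$

*Step 1: $g$ bounded with bounded support, and distinct $\theta_j$.* We have $N(\boldsymbol\theta)=0$ and $(1-m_i)(e_{\theta_i}*V^{\boldsymbol\theta})(y)=e^{\theta_iy}W_i(y)$. By Theorem 2, the function
$$
\Phi(\boldsymbol u)=\det[e^{\theta_iu_j}W_i(u_j)]
$$
is fixed by $\mathcal T_t$. Newton's formula reads $e_{\theta_i}=\sum_{k\le i}E_k\prod_{l<k}(\theta_i-\theta_l)$. Row operations then give
$$
\det[e_{\theta_i}(u_j)]=\Delta(\boldsymbol\theta)\phi_0(\boldsymbol u),\qquad\det[(e_{\theta_i}*V^{\boldsymbol\theta})(u_j)]=\Delta(\boldsymbol\theta)\det[f_i(u_j)]. \tag{15}
$$
Hence $\Phi-\Delta(\boldsymbol\theta)\phi_0$ is the alternating sum, over permutations of $\boldsymbol u$, of
$$
\eta(\boldsymbol u)=1_{\mathbb R_+^d}(\boldsymbol u)\,e^{\langle\boldsymbol\theta,\boldsymbol u\rangle}\Big(\prod_iW_i(u_i)-1\Big).
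$$
Each $X_i(t)$ tends to $-\infty$ almost surely, so
$$
|\mathcal T_t\eta(\boldsymbol u)|\le e^{\langle\boldsymbol\theta,\boldsymbol u\rangle}\,\mathbb E\Big[1-\prod_iW_i(u_i-X_i(t))\Big]\longrightarrow0.
$$
Since $\mathcal T_t$ commutes with permutations, we conclude that
$$
\Delta(\boldsymbol\theta)\,\mathcal T_t\phi_0\longrightarrow\Phi\qquad(t\to\infty). \tag{16}
$$
By Theorem 1, $\mathcal T_t\phi_0=\mathcal JF_t\to\mathcal JF$. Together with (15) this gives (14).

*Step 2: approximation.* In general, let $g_n=\min\{g,n\}1_{[0,n]}$, and let $\boldsymbol\theta^n$ have distinct entries and decrease to $\boldsymbol\theta$. The corresponding Lévy densities increase to that of $\boldsymbol Y$. By thinning, we construct the vectors $\boldsymbol Y^n$ from increasing sets of jumps of $\boldsymbol Y$ that exhaust all its jumps.

The suprema in (2) then increase to those of $\boldsymbol Y$. Thus $F^n_t\downarrow F_t$ and $F^n\downarrow F$ pointwise. The loads and the renewal measures also increase to their limits. Dominated convergence in (4) gives (14).

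*Step 3: smoothness.* Let $d\ge2$, and for $0\le k\le d-1$ put
$$
\gamma_k(y)=\int_{\mathbb R_+^{d-k}}e^{-\sum_{l>k}\theta_ls_l}\,g\Big(y+\sum_{l>k}s_l\Big)\,\mathrm ds_{k+1}\cdots\mathrm ds_d.
$$
Then $\gamma_0=U$ and $\gamma_{k-1}'=\theta_k\gamma_{k-1}-\gamma_k$ on $(0,\infty)$. For $b>0$, Fubini's theorem gives
$$
\int_0^b\frac{y^k}{k!}\gamma_k(y)\,\mathrm dy\le e^{|\boldsymbol\theta|b}\int_0^bU(y)\,\mathrm dy<\infty.
$$
Let $h=\chi U_1$, where $0\le\chi\le1$ is a test function equal to $1$ on $[0,b]$. It follows that $y^kh^{(k)}$ is integrable on $(0,\infty)$ for $k\le d-1$.

For $i<k$, the function $(y^kh)^{(i)}$ has an integrable derivative and equals $y^{k-i}$ times an integrable function. Its limit at $0$ must therefore be $0$. So $h_k=(y^kh)^{(k)}$, as a distribution on $\mathbb R$, belongs to $L^1$. The multinomial theorem gives
$$
(y^kh^{*n})^{(k)}=\sum_{k_1+\dots+k_n=k}\frac{k!}{k_1!\cdots k_n!}\,h_{k_1}*\dots*h_{k_n}.
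$$
Since $\|h\|_1\le m_1<1$, the $L^1$ norm of this expression is $O(n^km_1^{n-k})$, which is summable in $n$.

Take $k=d-1$. On $(0,b)$ the function $v=\sum_{n\ge1}U^{*n}$ equals $e^{\theta_1y}\sum_{n\ge1}h^{*n}$, so $v\in C^{d-2}(0,\infty)$. Finally, $f_1'=\theta_1f_1+v$ and $f_i'=\theta_if_i+f_{i-1}$ on $(0,\infty)$. Hence $f_i\in C^{d-1}(0,\infty)$. For $d=1$ this is clear.

*Step 4: conclusion.* By (14) and Theorem 1 a), the formula in b) holds almost everywhere on $\mathbb W\cap(0,\infty)^d$. Its right side is continuous and $F$ is right-continuous, so it holds for all $0<x_1\le\dots\le x_d$. For $\boldsymbol\theta=\boldsymbol 0$ we have $(1-m_1)f_i=W^{(1-i)}$, which gives a).

For c), take $\boldsymbol u=\varepsilon(1,2,\dots,d)$. The ratio $\mathcal JF(\boldsymbol u)/\mathcal J1(\boldsymbol u)$ is an average of $F$ over a subset of $(0,\varepsilon d]^d$, so it tends to $F(\boldsymbol 0)$ as $\varepsilon\downarrow0$. Both $f_i(y)$ and $E_i(y)$ are asymptotic to $y^{i-1}/(i-1)!$ as $y\downarrow0$. By (14), the same ratio tends to $\prod_j(1-m_j)$.

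Reordering the stations permutes $\boldsymbol\theta$ and leaves $U$ unchanged. For fixed $U$, the determinant $\det[f_i(u_j)]$ is symmetric in $\boldsymbol\theta$, by the row operations in (15) and continuity. Column operations in b) give
$$
H(y)=e^{-|\boldsymbol\theta|y}\prod_j(1-m_j)\det[f_i^{(j-1)}(y)],
$$
which is therefore symmetric as well.

For d), let $S$ be the sojourn time. Poisson arrivals see the stationary law, so $\mathcal QF(y\boldsymbol 1)=a\,\mathbb P[S\le y]$. Equation (10) holds whenever $a<\infty$ and $x_1\le\dots\le x_d$. Letting $t\to\infty$ in it gives
$$
H(y)=\int_y^\infty ae^{-a(r-y)}\,\mathbb P[S\le r]\,\mathrm dr.
$$
Differentiation proves d). ∎

### Proof of Theorem 4

If $z$ and all $\xi_j$ have real part at least $c$, then $|U^{\boldsymbol\xi}|\le U$ and
$$
|\kappa(\boldsymbol\xi;z)-1|\le\hat U(c)<1. \tag{17}
$$
On the contour we also have $|e^{tN(\boldsymbol\xi)}|\le e^{cdt}$ and $|\Psi_{\boldsymbol\xi}(\boldsymbol u)|\le d!\,(1-\hat U(c))^{-d}e^{c|\boldsymbol u|}$.

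Assume first that $g$ is bounded with bounded support. For an antisymmetric test function $\phi$ on $(0,\infty)^d$, define
$$
\tilde\phi_t(\boldsymbol u)=\frac1{d!\,(2\pi\mathrm i)^d}\int_{(c+\mathrm i\mathbb R)^d}e^{tN(\boldsymbol\xi)}\hat\phi(\boldsymbol\xi)\Big(\prod_j\kappa(\boldsymbol\xi;\xi_j)\Big)\Psi_{\boldsymbol\xi}(\boldsymbol u)\,\mathrm d\boldsymbol\xi.
$$
Theorem 2 and Fubini's theorem give $\tilde\phi_t=\mathcal T_t\tilde\phi_0$. Take the Laplace transform and expand the determinant in (13). Since $\hat\phi$ is antisymmetric, all $d!$ terms contribute equally. The transform of $\tilde\phi_t$ is therefore
$$
\frac1{(2\pi\mathrm i)^d}\int_{(c+\mathrm i\mathbb R)^d}e^{tN(\boldsymbol\xi)}\hat\phi(\boldsymbol\xi)\prod_j\frac{\kappa(\boldsymbol\xi;\xi_j)}{\kappa(\boldsymbol\xi;\lambda_j)}\frac{\mathrm d\xi_j}{\lambda_j-\xi_j}. \tag{18}
$$
At $t=0$, the bound (17) and the decay of $\hat\phi$ allow us to close each contour to the right. The only pole in $\xi_j$ is at $\lambda_j$, so (18) equals $\hat\phi(\boldsymbol\lambda)$. Thus $\tilde\phi_0=\phi$ almost everywhere, and then everywhere by continuity. So (18) is the Laplace transform of $\mathcal T_t\phi$.

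By Minkowski's inequality, $\mathcal T_t$ is bounded on $L^2(\mathbb R_+^d,e^{-2c|\boldsymbol u|}\mathrm d\boldsymbol u)$. The Laplace transform at $\boldsymbol\lambda$ is a continuous functional on this space. So is (18), by Plancherel's theorem and the Cauchy–Schwarz inequality. The identity therefore extends to $\phi=\phi_0$, whose transform is
$$
\hat\phi_0(\boldsymbol\xi)=\det\Big[\prod_{l\le i}(\xi_j-\theta_l)^{-1}\Big]=\frac{\prod_{i<j}(\xi_i-\xi_j)}{\prod_{i,j}(\xi_j-\theta_i)}.
$$
Theorem 1 b) now gives the statement. The determinant form of $\hat\phi_0$ shows that the integrand is $O(\prod_j|\xi_j|^{-2})$.

For general $g$, use the approximation in Step 2 of the previous proof. For large $n$ the bounds above are uniform, and $|\mathcal JF_t^n|\le|\mathcal JF_0^n|$. Both sides converge by dominated convergence.

Finally, if $\boldsymbol\theta=\boldsymbol 0$, take $\boldsymbol\xi=\boldsymbol 0$ in the proof of Theorem 2. Then $p(z)=z^d(1-\hat U(z))=z^d-z^{d-1}\psi(z)$, and $w-p$ has degree at most $d-2$. With the truncation of $g$, this justifies the remark after the theorem. ∎

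### Proof of Theorem 5

By Karamata's theorems, $1-\hat U$ is regularly varying at $0$ with index $\sigma-1$. The Laplace transform of $D_1^\varepsilon/b_\varepsilon$ is
$$
\frac{\varepsilon}{1-(1-\varepsilon)\hat U(\lambda/b_\varepsilon)}\longrightarrow\frac1{1+\lambda^{\sigma-1}}.
$$
Its distribution function $W_\varepsilon$ thus converges to $W_*$.

Let $G_\varepsilon$ be the distribution function of $\boldsymbol D^\varepsilon/b_\varepsilon$. Rescaling (14) gives
$$
\mathcal JG_\varepsilon=\det[W_\varepsilon^{(1-i)}(u_j)]\longrightarrow\det[W_*^{(1-i)}(u_j)],
$$
pointwise and with bounds that are uniform on bounded sets. By Theorem 1 a), every subsequential limit of $G_\varepsilon$ is given by (1) with $W_*$.

For tightness take $\boldsymbol u=r(1,2,\dots,d)$. Then $G_\varepsilon(u_d\boldsymbol 1)\ge\mathcal JG_\varepsilon(\boldsymbol u)/\mathcal J1(\boldsymbol u)$. Letting $\varepsilon\downarrow0$ and then $r\to\infty$, the ratio tends to $1$, because $W_*^{(1-i)}(y)\sim y^{i-1}/(i-1)!$ at infinity. ∎

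### Proof of Theorem 6

Put $\kappa(\lambda)=1-\hat U(\lambda)=1-\boldsymbol b^\top(\lambda+R)^{-1}\boldsymbol b$. The eigenvalues of $B$ are the zeros of $\kappa(-\,\cdot)$. The smallest is $\gamma$, it is simple, and the others exceed $r_1$. The Sherman–Morrison formula gives
$$
\frac1{\kappa(\lambda)}=1+\boldsymbol b^\top(\lambda+B)^{-1}\boldsymbol b,\qquad
\kappa(\lambda)(\lambda+B)^{-1}\boldsymbol b\boldsymbol b^\top(\lambda+B)^{-1}=(\lambda+B)^{-1}-(\lambda+R)^{-1}.
$$

Let $\varphi(\lambda)=(1-m)e^{\lambda x}/\kappa(\lambda)$. For every integer $k$, $W^{(k)}(x)$ is the sum of the residues of $\lambda^{k-1}\varphi(\lambda)$. Therefore
$$
W^{(j-i)}(x)=A_{ij}+(1-m)\,\boldsymbol b^\top(-B)^{-i}(-B)^{j-1}e^{-xB}\boldsymbol b,
$$
where $A_{ij}$ is the coefficient of $\lambda^{i-j}$ in $\varphi$. The matrix $A$ is triangular with unit diagonal, and $(A^{-1})_{ji}=\operatorname{Res}_0\,\lambda^{i-j-1}/\varphi(\lambda)$. By Theorem 3 and Sylvester's determinant identity, $H(x)=\det(I+C)$ with
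$$
C=\operatorname{Res}_0\Big\{\kappa(\lambda)e^{-\lambda x}\sum_{i,j=1}^d\lambda^{i-j-1}(-B)^{j-1}e^{-xB}\boldsymbol b\boldsymbol b^\top(-B)^{-i}\Big\}.
$$
Terms with $i>j$ have no residue, so we may sum over all $i\ge1$ and $j\le d$. The two geometric series converge for small $\lambda\neq0$ and yield
$$
C=B^de^{-xB}\operatorname{Res}_0\Big\{(-\lambda)^{-d}e^{-\lambda x}\big((\lambda+B)^{-1}-(\lambda+R)^{-1}\big)\Big\}=-B^de^{-xB}\big(q(B)-q(R)\big).
$$

Now let $\gamma x=d+y\sqrt d$. The number $v^de^{-xv}q(v)$ is the probability that a Poisson variable with mean $xv$ is smaller than $d$. It tends to the standard normal tail at $y$ if $v=\gamma$, and to $0$ at the other eigenvalues of $B$. For large $d$,
$$
\|B^de^{-xB}\|\,\|q(R)\|\le\Big(\frac d{ex}\Big)^d\frac{x^{d-1}}{(d-1)!\,(r_1-d/x)}=O(d^{-1/2}).
$$
Hence $H(x)$ converges to the standard normal distribution function at $y$. ∎

### Proof of Theorem 7

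a) Let $g$ be bounded with bounded support. By (15), and because $\mathcal T_t$ commutes with permutations,
$$
\Delta(\boldsymbol\theta)\mathcal T_t\phi_0(\boldsymbol u)=\sum_\pi\operatorname{sgn}(\pi)e^{\langle\boldsymbol\theta,\boldsymbol u_\pi\rangle}\,\mathbb P[\boldsymbol X(r)\le\boldsymbol u_\pi\text{ for all }r\le t].
$$
The claim is then (16). The general case follows by the monotone approximation $g_n\uparrow g$.

b) We use the following theorem of Dieker and Warren (2009). Let $\pi_1,\dots,\pi_d>0$ and $\hat\pi_k\ge0$. Let $L_n$ be the last passage time across a $d\times n$ array of independent exponential weights with rates $\pi_j+\hat\pi_k$. Let $\Gamma_n$ consist of the first $n$ columns of an array of independent centred complex Gaussians with variances $1/(\pi_j+\hat\pi_k)$. Then $(L_n)_{n\ge1}$ and $(\lambda_{\max}(\Gamma_n\Gamma_n^*))_{n\ge1}$ have the same law.

Suppose that $\rho^\star$ is finite. Number the customers backwards from time $0$ and the stations backwards from $d$. Then (2) gives $D_d=\sup_{n\ge0}(L_n-T_n)$, where $L_0=T_0=0$ and the weights in column $k$ have mean $Z_k$.

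Condition on all $(T_k,Z_k)$. For the first $n$ columns, apply the theorem with $\pi_j=\min_{k\le n}1/Z_k$ and $\hat\pi_k=1/Z_k-\pi_1$. Letting $n\to\infty$ shows that $D_d$ has the law of $\sup_t(\lambda_{\max}(\mathbf A(t))-t)$.

For infinite $\rho^\star$, remove the jumps with $Z_k<\varepsilon$ and let $\varepsilon\downarrow0$. Both suprema increase to their limits. Theorem 3 a) concludes the proof. ∎
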